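\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cU}{\mathcal U}
\newcommand{\cY}{\mathcal Y}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{outline}{Outline}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Low Rank Approximation of Every Matrix from a Deterministic Sketch:
Lower and Upper Bounds on the Spectral Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Go, Luan, Pan, Svadlenka, and Zhao compute a low rank approximation ({\em LRA}) of an $m\times n$ matrix from $q$ of its entries. For a small perturbation of a random factor-Gaussian matrix, with constant probability, their spectral error exceeds the norm of the perturbation by a factor of $O(s)$, where $s=mn/q$. We ask which factor can be guaranteed for {\em every} matrix if the entries are replaced by any $q$ linear functionals, chosen deterministically and possibly adaptively. For every target rank $\rho$ we prove the lower bound $s/210$. For square matrices and $\rho n\le q\le n^2/2$ we prove the lower bound $\Omega(s\sqrt\rho/\log^{3/2}s)$. Conversely, if $q\ge c\rho\max\{m,n\}$ for a constant $c$, then one fixed pair of Gaussian multipliers, followed by convex minimization, yields the factor $O(s\sqrt\rho)$ for all inputs at once, although at superlinear arithmetic cost. In that range of $q$, therefore, the factor of order $s$ extends to all matrices for bounded rank and cannot be decreased. For square matrices and $\rho\gg\log^3s$ no such extension exists.
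\end{abstract}

\section{Introduction}\label{sintr}

{\bf 1.1. LRA from few data: background and two questions.}
Let $M$ be a real $m\times n$ matrix, $m\ge n$, with singular values $\sigma_1(M)\ge\sigma_2(M)\ge\dots$. Let $\rho$ be a target rank, $1\le\rho<n$. The best rank-$\rho$ approximation of $M$ has spectral error $\sigma_{\rho+1}(M)$. We study how much larger the error must be if we learn only $q$ numbers about $M$. Throughout we write
\begin{equation}\label{eqs}
s:=mn/q .
\end{equation}

The Primitive algorithm of Go, Luan, Pan, Svadlenka, and Zhao \cite{GLPSZ} builds a CUR approximation from $k$ rows and $l$ columns. Suppose that $M$ lies within distance $\epsilon$ of a {\em factor-Gaussian} matrix $H_1\Sigma H_2$, where $H_1,H_2$ are Gaussian and $\Sigma$ is a well-conditioned $\rho\times\rho$ matrix. Under a gap assumption and for $k,l\gg\rho$, the error is $O(\epsilon\max\{m/k,n/l\})$ with probability at least $0.6$ \cite[Thm.~7.2 and Remark~7.1]{GLPSZ}. For $m/k=n/l$ and $q=kn+ml$ this reads
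\begin{equation}\label{eqsrc}
\|M-CUR\|=O(s\,\epsilon),
\end{equation}
with no dependence on $\rho$.

No algorithm that skips an entry satisfies such a bound for all $M$ \cite[Example~A.1]{GLPSZ}. The remedy of \cite[Sec.~8]{GLPSZ} is {\em pre-processing}: one reads entries of $GMH$ for Gaussian multipliers $G$ and $H$. The matrices of that example are then no longer hard, but the analysis requires multipliers that are independent of the input. This leaves {\bf two Questions}.
\medskip

{\bf 1.} Can one fix the pre-processing once and for all and obtain (\ref{eqsrc}) for every matrix, with $\epsilon=\sigma_{\rho+1}(M)$ and with no gap assumption?

{\bf 2.} Can some other deterministic pre-processing, perhaps an adaptive one, give a factor smaller than $s$?
\medskip

A {\em sketching algorithm of size $q$} is a deterministic algorithm that evaluates at most $q$ linear functionals of $M$ and then outputs a matrix $\widetilde M$. Each functional may depend on the values of the previous ones. We restrict neither the computations nor the form of the output. The algorithm has {\em error factor} $K$ if
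\begin{equation}\label{eqfactor}
\|M-\widetilde M\|\le K\,\sigma_{\rho+1}(M)\quad\text{for all }M\in\R^{m\times n}.
\end{equation}
Let $K_\rho(m,n,q)$ denote the infimum of these factors. The model includes the deterministic versions of the Primitive, Cynical, and Cross-Approximation algorithms of \cite{GLPSZ}, preceded by any fixed multipliers, dense or sparse.
\medskip

\noindent{\bf 1.2. Lower bounds.}
In Thm.~\ref{thone} we prove that every subspace of $\R^{m\times n}$ of codimension at most $q$ contains a matrix $xy^T+E$ with $\|x\|=\|y\|=1$ and $\|E\|\le105/s$. Consequently
\begin{equation}\label{eqlow1}
K_\rho(m,n,q)\ge s/210\quad\text{for }1\le q<mn,
\end{equation}
and the answer to Question 2 is negative, up to a constant factor. In Thm.~\ref{thrho} we show that the factor must also grow with the rank:
\begin{equation}\label{eqlow2}
K_\rho(n,n,q)=\Omega\Big(\frac{s\sqrt\rho}{\log^{3/2}s}\Big)\quad\text{for }\rho n\le q\le n^2/2 .
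\end{equation}
In this range the answer to Question 1 is negative if $\rho/\log^3s\to\infty$.
\medskip

\noindent{\bf 1.3. An upper bound with fixed multipliers.}
In Thm.~\ref{thup} we draw Gaussian multipliers once and read $q$ entries of $GMH$ in two fixed block patterns. We obtain an LRA of rank at most $\rho$ and the bound
\begin{equation}\label{equp}
K_\rho(m,n,q)=O(s\sqrt\rho)\quad\text{for }c\rho m\le q\le mn,
\end{equation}
where $c$ is an absolute constant. Thus for bounded $\rho$ the answer to Question 1 is positive, and
$$K_\rho(m,n,q)=\Theta(mn/q)\quad\text{for }\rho=O(1)\text{ and }c\rho m\le q<mn .$$
For square matrices, any $\rho$, and $c\rho n\le q\le n^2/2$, our bounds differ by a factor of $O(\min\{\sqrt\rho,\log^{3/2}s\})$. We do not know whether this factor can be removed, and we prove (\ref{eqlow2}) only for square matrices.

In (\ref{equp}) only the size of the sketch is sublinear. The multipliers are dense, the arithmetic cost is superlinear, the constants are large, and the output is not in CUR form. Our lower bounds concern guarantees for all inputs. They do not exclude smaller factors for random inputs, or for randomized algorithms that may err on each input with a small probability.
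\medskip

\noindent{\bf 1.4. Related work.}
Bounds similar to (\ref{eqsrc}) hold where the chosen rows and columns represent the top singular vectors well \cite{CD13,HH21}. Randomized sketching for a fixed input is analyzed in \cite{TYUC17}, and \cite{KW23} gives lower bounds for its adaptive form. Frequent Directions \cite{GLPW16} is deterministic, but it depends nonlinearly on all rows of $M$ and lies outside our model.

In compressed sensing a bound such as (\ref{eqfactor}) is called {\em uniform instance optimality}. Cohen, Dahmen, and DeVore \cite{CDD09} characterized it through null spaces and proved a lower bound in the Euclidean norm. Bourrier et al.\ \cite{BDPPG14} extended both results to low rank matrices. In the spectral norm their argument gives $K_\rho=\Omega(\sqrt{\rho s})$ (see Example~\ref{exknown}). From above, nuclear norm minimization with $q$ independent Gaussian functionals has Frobenius error $O(k^{-1/2}\sum_{j>k}\sigma_j(M))$ for all $M$, where $k$ is of order $q/m$ \cite{FCRP08,CP11}. This gives $K_\rho=O(\sqrt{ns})$. These are the best earlier bounds known to us:
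\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}\hline
 & lower bound & upper bound, for $q\ge c\rho m$\\ \hline
earlier work & $\sqrt{\rho s}$ & $\sqrt{ns}=s\sqrt{q/m}$\\ \hline
this paper & $s$, and $s\sqrt\rho/\log^{3/2}s$ as in (\ref{eqlow2}) & $s\sqrt\rho$\\ \hline
\end{tabular}
\end{center}
For instance, for $m=n$, $\rho=1$, and $q=n^{3/2}$, the earlier bounds have orders $n^{1/4}$ and $n^{3/4}$, and the true order is $n^{1/2}$. The Gelfand numbers of Schatten classes \cite{HPV21} also concern subspaces of a given codimension, but they compare two Schatten norms rather than two singular values.

We borrow several ideas. Lemma~\ref{lescale} is a variant of Lewis's change of density \cite{L78} and of operator scaling \cite{G04}. In Sec.~\ref{sone} we perturb a matrix without moving its top singular vectors, as in \cite[Lemma~2.3]{HPV21}; our addition is to control the Frobenius norm of the perturbation. In Sec.~\ref{srho} we iterate Maurey's sampling argument in the manner of Gross's golfing scheme \cite{G11}, and we iterate the noncommutative Khintchine inequality as in \cite{HP93}. Approximation of a tensor by a few Kronecker products of orthogonal matrices appears, for a different norm, in \cite{NRV14}. Lemma~\ref{lekashin} is a block version of Kashin's representation \cite{LV10}. Sampling along the edges of an expander or a sparsifier appears in \cite{HSS14,BJ14,BDMRSW24} under additional assumptions on the input. Our use of Mirsky's inequality follows \cite{OMFH11}.
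\medskip

\noindent{\bf 1.5. Organization of the paper.}
Sec.~\ref{sback} collects the known results that we use. In Sec.~\ref{sscale} we rescale a subspace of matrices. In Secs.~\ref{sone} and \ref{srho} we prove (\ref{eqlow1}) and (\ref{eqlow2}), and in Sec.~\ref{sup} we prove (\ref{equp}). Appendix~\ref{sschatten} treats other Schatten norms for bounded rank.

\section{Background}\label{sback}

\subsection{Notation and known inequalities}

We write $\|\cdot\|$ for the spectral norm of a matrix and the Euclidean norm of a vector, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\langle X,Y\rangle:=\tr(X^TY)$. The {\em Ky Fan norms} are $\|X\|_{(r)}:=\sum_{j\le r}\sigma_j(X)$, where $\sigma_j(X):=0$ beyond the size of $X$. The matrix $M_\rho$ is the SVD of $M$ truncated to $\rho$ terms, and $\preceq$ is the semidefinite order. Projectors are orthogonal, and logarithms are natural. Gaussian matrices have independent standard normal entries. Random signs are independent and uniform on $\{-1,1\}$.

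\begin{theorem}\label{thmirsky}{\rm [Mirsky's inequality \cite{M60}.]}
Every unitarily invariant norm of $X-Y$ is at least the same norm of $\diag(\sigma_j(X)-\sigma_j(Y))_j$.
\end{theorem}

\begin{theorem}\label{thgauss}{\rm [Gaussian matrices; see \cite{DS01}.]}
Let $G$ be a $k\times p$ Gaussian matrix, $k\ge p$. Then $\E\sigma_p(G)\ge\sqrt k-\sqrt p$ and $\E\|G\|\le\sqrt k+\sqrt p$. If $f$ is $\lambda$-Lipschitz in the Frobenius norm and $t>0$, then each of the two events $\pm(f(G)-\E f(G))\ge t$ has probability at most $\exp(-t^2/(2\lambda^2))$.
\end{theorem}

\begin{theorem}\label{thbss}{\rm [Sparsification \cite{BSS12}.]}
Let $\Lambda$ be the Laplacian of a graph on $N$ vertices, and let $D\ge2$ be an integer. Then some weighted graph on these vertices has at most $DN$ edges and a Laplacian $\Lambda'$ such that $(1-D^{-1/2})^2\Lambda\preceq\Lambda'\preceq(1+D^{-1/2})^2\Lambda$.
\end{theorem}

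\begin{theorem}\label{thkhin}{\rm [The noncommutative Khintchine inequality \cite{B05}.]}
For symmetric matrices $W_t$, random signs $\varepsilon_t$, and an integer $p\ge1$,
$$\E\tr\Big(\sum_t\varepsilon_tW_t\Big)^{2p}\le 1\cdot3\cdots(2p-1)\,\tr\Big(\sum_tW_t^2\Big)^p.$$
\end{theorem}

\begin{theorem}\label{thgro}{\rm [The noncommutative Grothendieck inequality \cite{P78,H85}; see \cite[Sec.~1.2]{NRV14} for the real case.]}
There is an absolute constant $g\ge1$ with the following property. Let $V_h$ and $W_h$ be finitely many real $n\times n$ matrices such that the four sums $\sum_hV_hV_h^T$, $\sum_hV_h^TV_h$, $\sum_hW_hW_h^T$, and $\sum_hW_h^TW_h$ have norms at most $\kappa$. Then every bilinear form $\psi$ satisfies
$$\sum_h\psi(V_h,W_h)\le g\kappa\max\{\psi(V,W):~V\text{ and }W\text{ orthogonal}\}.$$
\end{theorem}

\subsection{The null space of an algorithm}

The following reduction is standard (cf.\ \cite{CDD09,BDPPG14}).

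\begin{lemma}\label{lenull}
If a sketching algorithm of size $q$ has a finite error factor $K$, then there is a subspace $\cN\subseteq\R^{m\times n}$ of codimension at most $q$ such that
\begin{equation}\label{eqnull}
\|X\|\le K\,\sigma_{\rho+1}(X)\quad\text{for all }X\in\cN.
\end{equation}
In particular, $K\ge1$ if $q<mn$.
\end{lemma}

\begin{proof}
On the input $0$ the algorithm must output $0$. Let $\cN$ be the common kernel of the functionals evaluated in this run. On any $X\in\cN$ the algorithm repeats the same run and outputs $0$. Now apply (\ref{eqfactor}).
\end{proof}

\begin{remark}\label{recert}
The lemma, and hence all our lower bounds, also cover randomized algorithms that certify their output. Allow an algorithm to report failure, but require the inequality in (\ref{eqfactor}) whenever it returns a matrix. If it returns a matrix on the input $0$ for at least one value of its random parameters, then the proof applies to that value.
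\end{remark}

\begin{example}\label{exknown}[The argument of \cite{CDD09,BDPPG14}.]
The projector $P_0$ onto $\cN^\perp$ has trace at most $q$. Hence $\|P_0(e_ie_j^T)\|_F^2\le1/s$ for some coordinate vectors $e_i$ and $e_j$. The matrix $X:=e_ie_j^T-P_0(e_ie_j^T)$ lies in $\cN$, its $(i,j)$th entry is at least $1-1/s$, and $\sigma_{\rho+1}(X)\le\sigma_\rho(P_0(e_ie_j^T))\le1/\sqrt{\rho s}$. Thus (\ref{eqnull}) implies that $K\ge\frac12\sqrt{\rho s}$ for $s\ge2$.
\end{example}

\section{Scaling of a subspace of matrices}\label{sscale}

The functionals of an algorithm may concentrate on a few rows and columns, as they do for CUR. We first spread them evenly by means of two contractions that nearly preserve most directions.

\begin{lemma}\label{lescale}{\rm [Scaling.]}
Let $\cN\subseteq\R^{m\times n}$ have codimension at most $q$. Then there are symmetric matrices $0\preceq A\preceq I_m$ and $0\preceq B\preceq I_n$ such that
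\begin{equation}\label{eqtrace}
\tr A^2\ge3m/4,\qquad\tr B^2\ge3n/4,
\end{equation}
and every orthonormal basis $(Y_a)$ of the space $\cY:=A\cN^\perp B$ satisfies
\begin{equation}\label{eqbal}
\sum_aY_aY_a^T\preceq\frac{4q}mI_m,\qquad\sum_aY_a^TY_a\preceq\frac{4q}nI_n .
\end{equation}
\end{lemma}

\begin{proof}
For an operator $\Phi=\sum_{a,b}c_{ab}Z_a\langle Z_b,\cdot\rangle$ on $\R^{m\times n}$ write $\Phi^{\rm row}:=\sum c_{ab}Z_aZ_b^T$ and $\Phi^{\rm col}:=\sum c_{ab}Z_a^TZ_b$. These are the two partial traces of $\Phi$. They depend linearly on $\Phi$, have the same trace as $\Phi$, and are positive semidefinite if $\Phi$ is.

Let $W_1,\dots,W_q$ span $\cN^\perp$, and fix $\eta>0$. For nonsingular $A$ and $B$ define $Z:\R^q\to\R^{m\times n}$ by $Ze_a:=AW_aB^T$, and let
$$f(A,B):=\log\det(\eta I+Z^*Z)+\frac{4q}m\big(\|A\|_F^2-\log\det A^TA\big)+\frac{4q}n\big(\|B\|_F^2-\log\det B^TB\big).$$
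The first term is at least $q\log\eta$. The other two are bounded from below and tend to infinity when a singular value of $A$ or $B$ tends to $0$ or to $\infty$. Hence $f$ attains its minimum. Multiplying $A$ and $B$ on the left by orthogonal matrices does not change $f$, and so we can choose a minimizer with $A$ and $B$ symmetric positive definite.

Write $\Phi_\eta:=Z(\eta I+Z^*Z)^{-1}Z^*$, so that $0\preceq\Phi_\eta\preceq I$ and $\tr\Phi_\eta\le q$. For a symmetric matrix $\Theta$, the derivative of $f((I+t\Theta)A,B)$ at $t=0$ equals $2\langle\Theta,\Phi_\eta^{\rm row}+\frac{4q}m(A^2-I)\rangle$. It vanishes for all $\Theta$, and the same argument applies to $B$. Therefore
$$\Phi_\eta^{\rm row}=\frac{4q}m(I-A^2),\qquad\Phi_\eta^{\rm col}=\frac{4q}n(I-B^2).$$
This shows that $A\preceq I$ and $B\preceq I$, and taking traces gives (\ref{eqtrace}).

Let $\eta\to0$ along a sequence for which $A$, $B$, and $\Phi_\eta$ converge. The limits $A$, $B$, and $\Phi$ satisfy the same two equations and (\ref{eqtrace}). The operator $(I-\Phi_\eta)Z=\eta Z(\eta I+Z^*Z)^{-1}$ has norm at most $\sqrt\eta/2$, and so $\Phi$ acts as the identity on $\cY$. Since $\Phi\succeq0$, it follows that $\Phi\succeq\sum_aY_a\langle Y_a,\cdot\rangle$. Taking partial traces gives (\ref{eqbal}).
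\end{proof}

In Secs.~\ref{sone} and \ref{srho} we keep this notation and let $P$ denote the projector onto $\cY$. Since $\langle W_a,AXB\rangle=\langle AW_aB,X\rangle$, we have
\begin{equation}\label{eqback}
PX=0\quad\Longrightarrow\quad AXB\in\cN .
\end{equation}

\section{Hard inputs close to a matrix of rank one}\label{sone}

The perturbation in Example~\ref{exknown} has Frobenius norm at most $s^{-1/2}$, but all of it may lie in one singular value. We keep that order of the Frobenius norm and spread it over $\Omega(s)$ singular values.

\begin{theorem}\label{thone}
Let $1\le q<mn$. Every subspace $\cN\subseteq\R^{m\times n}$ of codimension at most $q$ contains a matrix $xy^T+E$ such that
$$\|x\|=\|y\|=1,\qquad\|E\|\le105/s,\qquad\|E\|_F\le14/\sqrt s .$$
Consequently $K_\rho(m,n,q)\ge s/210$ for every $\rho\ge1$.
\end{theorem}

Let $\cU$ be spanned by the eigenvectors of $A^2$ with eigenvalues at least $1/2$. By (\ref{eqtrace}) we have $\dim\cU\ge m/2$, and we can fix a unit vector $v$ with $\|Bv\|^2\ge3/4$. The next lemma cancels some matrix $wv^T$ by a small correction that avoids prescribed subspaces.

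\begin{lemma}\label{leavoid}
Let $\Pi_1$ and $\Pi_2$ be projectors of ranks at most $s/64$ in $\R^m$ and $\R^n$. Then there are a unit vector $w\in\cU$ and a matrix $\Delta$ such that
$$P(wv^T+\Delta)=0,\qquad\Pi_1\Delta=0,\qquad\Delta\Pi_2=0,\qquad\|\Delta\|_F^2\le32/s .$$
\end{lemma}

\begin{proof}
Define the projector $QX:=(I-\Pi_1)X(I-\Pi_2)$, and let $\Psi$ be the restriction of $PQ$ to $\cY$. Then $0\preceq\Psi\preceq I$. By (\ref{eqbal}) and since $m\ge n$,
$$\tr(I-\Psi)=\sum_a\|Y_a-QY_a\|_F^2\le\sum_a\big(\|\Pi_1Y_a\|_F^2+\|Y_a\Pi_2\|_F^2\big)\le\frac s{64}\cdot\frac{8q}n=\frac m8 .$$
Hence at most $m/4$ eigenvalues of $\Psi$ are less than $1/2$. Let $\cY'\subseteq\cY$ be spanned by the eigenvectors for the other eigenvalues. Then the space $\{w\in\cU:P(wv^T)\in\cY'\}$ has dimension at least $m/4$.

The quadratic form $w\mapsto\|P(wv^T)\|_F^2=\sum_a(w^TY_av)^2$ on $\R^m$ has trace $\sum_a\|Y_av\|^2\le4q/n$. So this space contains a unit vector $w$ for which $Y:=P(wv^T)$ satisfies $\|Y\|_F^2\le(4q/n)/(m/4)=16/s$. Solve $\Psi Z=Y$ for $Z\in\cY'$ and set $\Delta:=-QZ$. Then $P\Delta=-Y$ and $\|\Delta\|_F^2=\langle Z,\Psi Z\rangle=\langle Z,Y\rangle\le2\|Y\|_F^2$.
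\end{proof}

\begin{proof}[Proof of Thm.~\ref{thone}]
If $P(uv^T)=0$ for some nonzero $u\in\cU$, then $\cN$ contains the nonzero matrix $(Au)(Bv)^T$, and we can take $E=0$. Otherwise the set
$$\mathcal K:=\{(u,F):~u\in\cU,~\|F\|\le1,~P(uv^T+F)=0\}$$
is compact. Let $(u,F)$ maximize the function
$$\|u\|^2-\frac s{64}\|F\|_F^2$$
on $\mathcal K$. Let $r\ge0$ be the number of singular values of $F$ equal to $1$. We claim that $r>s/64$.

Suppose not. Apply Lemma~\ref{leavoid} to the projectors onto the left and right singular spaces of these $r$ values. The matrix $\Delta$ changes only the complementary block of $F$, whose norm is less than $1$. Hence $(u+tw,F+t\Delta)\in\mathcal K$ for all small $t$ of either sign. On this line our function is a quadratic polynomial in $t$ with leading coefficient $1-\frac s{64}\|\Delta\|_F^2\ge\frac12$. It has no local maximum at $t=0$, and this contradiction proves the claim.

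The maximum is nonnegative because $(0,0)\in\mathcal K$. Therefore
$$\|u\|^2\ge\frac s{64}\|F\|_F^2\ge\frac{s}{64}\,r>\Big(\frac s{64}\Big)^2,$$
and so $\|F\|\le64\|u\|/s$ and $\|F\|_F\le8\|u\|/\sqrt s$. By (\ref{eqback}) the matrix $(Au)(Bv)^T+AFB$ lies in $\cN$. Divide it by $\|Au\|\,\|Bv\|\ge\sqrt{3/8}\,\|u\|$ to obtain the required matrix $X=xy^T+E$.

Finally, $\|X\|\ge1-105/s$ and $\sigma_{\rho+1}(X)\le105/s$. Thus (\ref{eqnull}) implies that $s\le105(K+1)\le210K$.
\end{proof}

\section{Hard inputs for a larger target rank}\label{srho}

\subsection{The statement and an outline of the proof}

\begin{theorem}\label{thrho}
There is an absolute constant $c'>0$ such that
$$K_\rho(n,n,q)\ge c'\,\frac{s\sqrt\rho}{\log^{3/2}s}\quad\text{whenever }\rho\ge1\text{ and }\rho n\le q\le n^2/2 .$$
\end{theorem}

In this section $m=n$, and we write
$$d:=4q/n,\qquad L:=\lceil\log s\rceil,\qquad\text{so that}\quad\sqrt{q/s}=d/4 .$$
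For $s<48^2$ the theorem follows from Example~\ref{exknown}, and for $\rho<4(L+1)$ it follows from Thm.~\ref{thone}. Hence we assume that
\begin{equation}\label{eqrange}
s\ge48^2\quad\text{and}\quad\rho\ge4(L+1).
\end{equation}

\begin{outline}[Construction of a hard input.]
\begin{enumerate}
\item Start with the matrix $uv^T-P(uv^T)$ for random sign vectors $u$ and $v$.
\item Regard $P$ as a tensor with four indices. Split off the part of it that causes large singular values in $P(uv^T)$.
\item Write this part as an average of operators that preserve rank. Replace it by a sample of $O(\rho)$ of them.
\item Project the sampling error by $P$, and repeat steps 2 and 3 for this smaller tensor.
\end{enumerate}
\end{outline}

\subsection{Tensors and their unfoldings}

We identify a tensor $T=(t_{ijkl})$ with the operator $(TX)_{ij}=\sum_{k,l}t_{ijkl}X_{kl}$ on $\R^{n\times n}$. The norm $\|T\|_F$ is the Euclidean norm of its entries. An {\em unfolding} is the matrix whose rows are numbered by the indices shown in brackets and whose columns are numbered by the remaining indices. Thus $T_{[i]}$ is $n\times n^3$ and $T_{[ik]}$ is $n^2\times n^2$. Define two norms,
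\begin{align*}
\alpha(T)&:=\max\{\|T_{[i]}\|,\|T_{[j]}\|,\|T_{[k]}\|,\|T_{[l]}\|\},\\
\beta(T)&:=\max\{\|T_{[i]}\|,\|T_{[j]}\|,\|T_{[ik]}\|,\|T_{[il]}\|\},
\end{align*}
and notice that $\|T\|_F\le\sqrt n\,\alpha(T)$.

An {\em atom} is an operator $X\mapsto VXW^T$ or $X\mapsto VX^TW^T$ with $V$ and $W$ orthogonal. Atoms preserve rank. The projector $P$ has entries $\sum_a(Y_a)_{ij}(Y_a)_{kl}$. For each of its four one-index unfoldings, the product with its own transpose is one of the two sums in (\ref{eqbal}). Composing $P$ with an atom $S$ only applies orthogonal maps to the indices $k$ and $l$ and possibly swaps them. Hence
\begin{equation}\label{eqatom}
\alpha(PS)=\alpha(P)\le\sqrt d\quad\text{and}\quad\|PS\|_F^2=\|P\|_F^2\le q\quad\text{for every atom }S.
\end{equation}

Let $u,v\in\R^n$ be independent vectors of random signs, and define the linear functional
\begin{equation}\label{eqphi}
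\phi(T):=\E\big[u^TA\,T(uv^T)\,Bv\big]=\sum_{i,j,k,l}t_{ijkl}A_{ik}B_{jl}.
\end{equation}
Then $|\phi(T)|\le n\|T\|_F$, and in particular $|\phi(S)|\le n^2$ for every atom $S$. For the identity operator, (\ref{eqtrace}) gives $\phi(I)=\tr A\cdot\tr B\ge9n^2/16$.

\subsection{Truncation of random sums}

We can tolerate errors that are small in the Frobenius norm. This replaces the usual factor $\log n$ of matrix concentration by $L$.

\begin{lemma}\label{leclip}
Let $Z=\sum_t\varepsilon_tZ_t$, where the $\varepsilon_t$ are random signs and the $Z_t$ are fixed tensors of any order. Select $p$ of their indices. Suppose that for each selected index $i$ the unfoldings $U_t:=(Z_t)_{[i]}$ satisfy
$$\Big\|\sum_tU_tU_t^T\Big\|\le\sigma^2\quad\text{and}\quad\Big\|\sum_tU_t^TU_t\Big\|\le\sigma^2 .$$
Then $Z=Z'+Z''$, where always $\|Z'\|_F\le\|Z\|_F$ and $\|Z'_{[i]}\|\le3\sigma\sqrt L$ for each selected $i$, and where
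$$\E\|Z''\|_F\le p\Big(\frac1s\sum_t\|Z_t\|_F^2\Big)^{1/2}.$$
\end{lemma}

\begin{proof}
Fix a selected index $i$. Apply Thm.~\ref{thkhin}, for the moment of order $2L+2$, to the matrices $\left(\begin{smallmatrix}0&U_t\\U_t^T&0\end{smallmatrix}\right)$. Since $3\cdot5\cdots(2L+1)\le(3L)^L$, we obtain
$$\E\sum_h\sigma_h(Z_{[i]})^{2L+2}\le(3L\sigma^2)^L\sum_t\|Z_t\|_F^2 .$$
Let $\Pi_i$ project onto the left singular vectors of $Z_{[i]}$ with singular values above $3\sigma\sqrt L$. Division by $(9L\sigma^2)^L$ gives
$$\E\|\Pi_iZ_{[i]}\|_F^2\le3^{-L}\sum_t\|Z_t\|_F^2\le\frac1s\sum_t\|Z_t\|_F^2 .$$
Obtain $Z'$ from $Z$ by applying $I-\Pi_i$ to each selected index $i$. These maps are commuting contractions. This gives both bounds on $Z'$, and also $\|Z-Z'\|_F\le\sum_i\|\Pi_iZ_{[i]}\|_F$.
\end{proof}

\begin{lemma}\label{lechaos}
For every tensor $T=(t_{ijkl})$ we have $T(uv^T)=E_1+E_2$, where always $\|E_1\|\le9L\beta(T)$ and where $\E\|E_2\|_F\le3\|T\|_F/\sqrt s$.
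\end{lemma}

\begin{proof}
Apply Lemma~\ref{leclip} to the tensor $Z$ with entries $z_{ijk}=\sum_lv_lt_{ijkl}$, selecting $i$ and $j$. For $i$ the two sums in that lemma have norms $\|T_{[i]}\|^2$ and $\|T_{[il]}\|^2$. For $j$ they have norms $\|T_{[j]}\|^2$ and $\|T_{[jl]}\|^2=\|T_{[ik]}\|^2$. So we can take $\sigma=\beta(T)$. Let $Z'_k$ and $Z''_k$ be the slices of $Z'$ and $Z''$ with a fixed last index. Then
$$T(uv^T)=\sum_ku_kZ'_k+\sum_ku_kZ''_k .$$
The expected Frobenius norm of the second sum is at most $\E\|Z''\|_F\le2\|T\|_F/\sqrt s$.

Now fix $v$ and apply Lemma~\ref{leclip} to the first sum, selecting $i$. The two norms in its hypothesis are $\|Z'_{[i]}\|^2$ and $\|Z'_{[j]}\|^2$, and so we can take $\sigma=3\sqrt L\,\beta(T)$. We obtain $E_1$ and a remainder whose expected Frobenius norm is at most $\E\|Z\|_F/\sqrt s\le\|T\|_F/\sqrt s$.
\end{proof}

\subsection{One step of splitting and sampling}

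\begin{lemma}\label{lesplit}
Let $\alpha(T)\le\sqrt d$ and $0<\kappa\le\sqrt d$. Then there are a tensor $T^\circ$ and a random atom $S$ such that
$$T=T^\circ+2g\kappa\,\E S,\qquad\beta(T^\circ)\le2d/\kappa,\qquad\|T^\circ\|_F\le\|T\|_F\le2\sqrt q,$$
where $g$ is the constant of Thm.~\ref{thgro}.
\end{lemma}

\begin{proof}
Write $\tau:=d/\kappa$, so that $\kappa\le\sqrt d\le\tau$. The SVD of $T_{[ik]}$ gives
$$t_{ijkl}=\sum_h\lambda_h(V_h)_{ik}(W_h)_{jl}$$
for two orthonormal families of matrices $(V_h)$ and $(W_h)$. For the four one-index unfoldings of $T$, the products with their own transposes are
\begin{equation}\label{eqfour}
\sum_h\lambda_h^2V_hV_h^T,\quad\sum_h\lambda_h^2W_hW_h^T,\quad\sum_h\lambda_h^2V_h^TV_h,\quad\sum_h\lambda_h^2W_h^TW_h ,
\end{equation}
and they have norms at most $d$. Let $F_1$ be the sum of the terms of $T$ with $\lambda_h>\tau$, and let $T_1:=T-F_1$. Then $\|(T_1)_{[ik]}\|\le\tau$ and $\|T_1\|_F\le\|T\|_F$, and (\ref{eqfour}) shows that $\alpha(T_1)\le\sqrt d$.

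By (\ref{eqfour}) again, the matrices $\sqrt{\lambda_h}V_h$ and $\sqrt{\lambda_h}W_h$ with $\lambda_h>\tau$ satisfy the hypothesis of Thm.~\ref{thgro}, because $d/\tau=\kappa$. Hence no linear functional separates $F_1/(g\kappa)$ from the compact convex hull of the atoms, and so $F_1/(g\kappa)$ lies in that hull.

Repeat this argument for $T_1$ with the roles of $k$ and $l$ exchanged. We obtain $T_1=T^\circ+F_2$, where $\|T^\circ_{[il]}\|\le\tau$, $\alpha(T^\circ)\le\sqrt d\le\tau$, $\|T^\circ\|_F\le\|T_1\|_F$, and $F_2/(g\kappa)$ lies in the same hull. Thus $F_1+F_2=2g\kappa\,\E S$ for a random atom $S$.

It remains to bound $T^\circ_{[ik]}$. The tensor $F_2$ has entries $\sum_h(V'_h)_{il}(W'_h)_{jk}$, where $V_h'$ and $W_h'$ satisfy the hypothesis of Thm.~\ref{thgro}. Up to the order of its columns, $(F_2)_{[ik]}=\sum_h(V'_h\otimes I)(I\otimes W_h'^T)$. This is a block row times a block column, and so
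$$\|(F_2)_{[ik]}\|\le\Big\|\sum_hV'_hV_h'^T\Big\|^{1/2}\Big\|\sum_hW'_hW_h'^T\Big\|^{1/2}\le\kappa\le\tau .$$
Therefore $\|T^\circ_{[ik]}\|\le2\tau$. Finally, $\|T\|_F\le\sqrt{nd}=2\sqrt q$.
\end{proof}

\begin{lemma}\label{lestep}
For $T$, $\kappa$, and $T^\circ$ of Lemma~\ref{lesplit} we have
$$PT=P\big(\widehat F+T^\circ+\Delta+\tfrac14T'\big),$$
where $\widehat F$ is a linear combination of at most $(48g\kappa)^2L+1$ atoms and
$$|\phi(\widehat F)|\le n^2/6,\qquad\|\Delta\|_F\le d/6,\qquad\alpha(T')\le\sqrt d .$$
\end{lemma}

\begin{proof}
Let $F:=T-T^\circ=2g\kappa\,\E S$. By (\ref{eqrange}), $|\phi(F)|\le4n\sqrt q=4n^2/\sqrt s\le n^2/12$. Take $r:=\lceil(48g\kappa)^2L\rceil$ independent copies $S_1,\dots,S_r$ of $S$, and set $\widehat F:=\frac{2g\kappa}r\sum_tS_t$. Computing the variance, we find that
\begin{equation}\label{eqm1}
\E|\phi(F-\widehat F)|\le2g\kappa n^2/\sqrt r\le n^2/24 .
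\end{equation}

Let $\delta(Z)$ be the Frobenius distance from a tensor $Z$ to the set $\{Z':\alpha(Z')\le\sqrt d/4\}$. The function $\delta$ is convex and even. Hence symmetrization with random signs $\varepsilon_t$ gives
$$\E\,\delta\big(P(F-\widehat F)\big)\le\E\,\delta\Big(\sum_t\varepsilon_tZ_t\Big),\qquad Z_t:=\frac{4g\kappa}rPS_t .$$
We have $r(4g\kappa/r)^2\le1/(144L)$. So for any fixed atoms $S_t$, bounds (\ref{eqatom}) imply that $\sum_t\alpha(Z_t)^2\le d/(144L)$ and $\sum_t\|Z_t\|_F^2\le q/144$. Apply Lemma~\ref{leclip} with all four indices selected and $\sigma^2=d/(144L)$. Then $3\sigma\sqrt L=\sqrt d/4$, and therefore
\begin{equation}\label{eqm2}
\E\,\delta\big(P(F-\widehat F)\big)\le4\sqrt{q/(144s)}=d/12 .
\end{equation}

Divide (\ref{eqm1}) and (\ref{eqm2}) by their right-hand sides and add them. It follows that some sample satisfies both $|\phi(F-\widehat F)|\le n^2/12$ and $\delta(P(F-\widehat F))\le d/6$. For this sample $|\phi(\widehat F)|\le n^2/6$ and $P(F-\widehat F)=\Delta+\frac14T'$, with $\Delta$ and $T'$ as required. Multiply the last equation by $P$ on the left.
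\end{proof}

\subsection{Proof of Thm.~\ref{thrho}}

Let $\cN$ and $K$ satisfy (\ref{eqnull}), and set
$$\kappa:=\frac1{128g}\sqrt{\rho/L}.$$
Then $\kappa\le\sqrt d$ because $\rho\le q/n$. Start with $T_0:=P$, which satisfies $\alpha(T_0)\le\sqrt d$ by (\ref{eqatom}). For $h=0,\dots,L-1$, apply Lemma~\ref{lestep} to $T_h$ with the parameter $2^{-h}\kappa$, and call the results $\widehat F_h$, $T^\circ_h$, $\Delta_h$, and $T_{h+1}$. Since $PT_0=P$, we arrive at
\begin{equation}\label{eqdecomp}
P=P(\widehat F+T^\circ+\Delta),
\end{equation}
where
$$\widehat F:=\sum_h4^{-h}\widehat F_h,\qquad T^\circ:=\sum_h4^{-h}T_h^\circ,\qquad\Delta:=4^{-L}T_L+\sum_h4^{-h}\Delta_h .$$
Here $4^{-L}\|T_L\|_F\le2\sqrt{q/s}=d/2$. Summing geometric series, we obtain
$$|\phi(\widehat F)|\le\frac{2n^2}9,\qquad\beta(T^\circ)\le\frac{4d}\kappa,\qquad\|T^\circ\|_F\le\frac83\sqrt q,\qquad\|\Delta\|_F\le d .$$
The number of atoms in $\widehat F$ is at most $\frac43(48g\kappa)^2L+L\le\rho/4+L$, and by (\ref{eqrange}) this is at most $\rho/2-1$.

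Define the random matrix
$$X:=(I-\widehat F-T^\circ-\Delta)(uv^T).$$
By (\ref{eqdecomp}) and (\ref{eqback}), the matrix $AXB$ always lies in $\cN$. We compare two of its singular values.

Since $\|u\|\,\|v\|=n$, equation (\ref{eqphi}) and bounds (\ref{eqrange}) give
\begin{equation}\label{eqtop}
n\,\E\|AXB\|\ge\phi(I-\widehat F-T^\circ-\Delta)\ge n^2\Big(\frac9{16}-\frac29-\frac8{3\sqrt s}-\frac4s\Big)\ge\frac{n^2}4 .
\end{equation}

On the other hand, $(I-\widehat F)(uv^T)$ has rank at most $\rho/2$. Lemma~\ref{lechaos} gives $T^\circ(uv^T)=E_1+E_2$ with $\|E_1\|\le36Ld/\kappa$ and $\E\|E_2\|_F\le8\sqrt{q/s}=2d$. Also $\E\|\Delta(uv^T)\|_F\le\|\Delta\|_F\le d$. Since $A$ and $B$ are contractions,
$$\sigma_{\rho+1}(AXB)\le\sigma_{\rho+1}(X)\le\|E_1\|+\frac{\|E_2+\Delta(uv^T)\|_F}{\sqrt{\rho/2}},$$
and hence
\begin{equation}\label{eqtail}
\E\,\sigma_{\rho+1}(AXB)\le\big(4608\,gL^{3/2}+3\sqrt2\big)\frac d{\sqrt\rho}.
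\end{equation}
Apply (\ref{eqnull}) to $AXB$, take expectations, and substitute (\ref{eqtop}), (\ref{eqtail}), and $n/d=s/4$. We obtain $K\ge s\sqrt\rho/(10^5gL^{3/2})$. \qed

\section{Gaussian pre-processing with fixed multipliers}\label{sup}

\subsection{The algorithm and its error bound}

Our multipliers enlarge the matrix by a constant factor, and the saving comes from reading only a few blocks of the product. We use two block patterns. The first one controls the sum of the $\rho$ largest singular values of the error, and the second one controls the largest of them.

Apply Thm.~\ref{thbss} to the complete graph. Its Laplacian is $NI-J$, where $J$ is the $N\times N$ matrix filled with ones. The matrix $\Omega=\Omega_{N,D}:=NI-\Lambda'$ has at most $3DN$ nonzero entries $\omega_{ij}$, and
\begin{equation}\label{eqomega}
\|J-\Omega\|=\|\Lambda'-\Lambda\|\le3N/\sqrt D .
\end{equation}
Set
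$$c_0:=1280,\qquad D_0:=3072^2,\qquad c:=192c_0D_0,\qquad\mu:=24c_0^2D_0\,\rho\lceil s\rceil .$$

\begin{algorithm}\label{alg}[LRA from a fixed sketch.]
Fix a $2c_0m\times m$ matrix $G$ and an $n\times2c_0n$ matrix $H$. Given $M$, proceed as follows.
\begin{enumerate}
\item For each of the two pairs $(r,D)=(\rho,D_0)$ and $(r,D)=(1,\rho D_0)$ let
$$N:=\mu/r=24c_0^2D\lceil s\rceil,\qquad k:=\lceil c_0m/N\rceil,\qquad l:=\lceil c_0n/N\rceil .$$
Split the first $Nk$ rows of $G$ into blocks $G_1,\dots,G_N$ of $k$ rows, and the first $Nl$ columns of $H$ into blocks $H_1,\dots,H_N$ of $l$ columns. Record the block $G_iMH_j$ of $GMH$ for every nonzero entry $\omega_{ij}$ of $\Omega_{N,D}$.
\item Among all matrices having the same recorded blocks as $M$, find a matrix $\widehat M$ with the least Ky Fan norm $\|\widehat M\|_{(\mu)}$. This is a convex problem.
\item Output the truncation $\widehat M_\rho$.
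\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thup}
Let $c\rho m\le q\le mn$. Then Alg.~\ref{alg} records at most $q$ entries of $GMH$. If $G$ and $H$ are Gaussian, then with probability at least $1-8e^{-n}$ the following bound holds simultaneously for all $M\in\R^{m\times n}$:
$$\|M-\widehat M_\rho\|\le\sigma_{\rho+1}(M)+\frac2{\sqrt\rho}\sum_{j=\rho+1}^{\rho+\mu}\sigma_j(M).$$
In particular, $K_\rho(m,n,q)\le1+2\mu/\sqrt\rho=O(s\sqrt\rho)$.
\end{theorem}

\subsection{Spreading a matrix over the blocks}

\begin{lemma}\label{lekashin}
Let $r\le m$, $k\ge4r$, and $Nk\ge c_0m$. Let $G$ be an $Nk\times m$ Gaussian matrix with row blocks $G_1,\dots,G_N\in\R^{k\times m}$. With probability at least $1-2e^{-m}$, every $U\in\R^{m\times r}$ with $\|U\|\le1$ can be written as $U=\sum_iG_i^TU_i$, where
$$\big\|\,(G_1^TU_1~|~\cdots~|~G_N^TU_N)\,\big\|\le16/\sqrt N .$$
\end{lemma}

\begin{proof}
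By Thm.~\ref{thgauss} we have $\|G\|\le2\sqrt{Nk}$, except with probability at most $e^{-m}$. Let $1\le2j-1\le r$. For an $m\times(2j-1)$ matrix $Q$ with orthonormal columns define
$$f_j(Q):=\sum_{i=1}^N\frac1j\sum_{h=j}^{2j-1}\sigma_h(G_iQ)\le\sum_{i=1}^N\sigma_j(G_iQ).$$
By Thm.~\ref{thmirsky} and the Cauchy--Schwarz inequality, $f_j$ is a $\sqrt{N/j}$-Lipschitz function of the Gaussian matrix $GQ$. By Thm.~\ref{thgauss} its mean is at least $N(\sqrt k-\sqrt r)\ge N\sqrt k/2$, and it is less than $\frac38N\sqrt k$ with probability at most $e^{-Nkj/128}\le e^{-10mj}$.

The set of such matrices $Q$ has a $\frac1{24}$-net in the spectral norm with at most $49^{m(2j-1)}\le e^{8mj}$ points. Since $\sum_{j\ge1}e^{-2mj}\le e^{-m}$, the bound $f_j\ge\frac38N\sqrt k$ holds on all these nets, except with probability at most $e^{-m}$. Moving from any $Q$ to the nearest point of its net changes $f_j$ by at most $\sqrt{N/j}\cdot\|G\|\sqrt{2j}/24\le N\sqrt k/8$. Thus, with the stated probability,
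\begin{equation}\label{eqmid}
\sum_i\sigma_j(G_iQ)\ge N\sqrt k/4\quad\text{for all such $j$ and $Q$}.
\end{equation}

Now take any $W\in\R^{m\times r}$, and let $Q$ consist of its first $2j-1$ left singular vectors. Then $WW^T\succeq\sigma_{2j-1}(W)^2QQ^T$, and so $\sigma_j(G_iW)\ge\sigma_{2j-1}(W)\sigma_j(G_iQ)$. Sum over $i$ and $j$ and apply (\ref{eqmid}):
$$\sum_i\|G_iW\|_*\ge\frac{N\sqrt k}4\sum_j\sigma_{2j-1}(W)\ge\frac{N\sqrt k}8\|W\|_* .$$
So the compact convex set $\{\sum_iG_i^TU_i:\max_i\|U_i\|\le8/(N\sqrt k)\}$ has support function at least $\|W\|_*$, and it contains the unit ball of the spectral norm. For such $U_i$ the matrix in the lemma equals $G^T\diag(U_1,\dots,U_N)$, and its norm is at most $2\sqrt{Nk}\cdot8/(N\sqrt k)=16/\sqrt N$.
\end{proof}

\begin{lemma}\label{lekyfan}
Suppose that the conclusion of Lemma~\ref{lekashin} holds for the blocks $G_i$ and for the blocks $H_j^T$. If $G_iXH_j=0$ for all nonzero entries $\omega_{ij}$ of $\Omega_{N,D}$, then
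$$\|X\|_{(r)}\le\frac{768}{\sqrt D}\,\|X\|_{(Nr)} .$$
\end{lemma}

\begin{proof}
Let $U$ and $V$ consist of the first $r$ left and right singular vectors of $X$. Write $U=\sum_iG_i^TU_i$ and $V=\sum_jH_jV_j$ as in Lemma~\ref{lekashin}, and let $\bar U$ and $\bar V$ be the corresponding matrices with $Nr$ columns. Define
$$Z:=\bar U\big((J-\Omega)\otimes I_r\big)\bar V^T=UV^T-\sum_{i,j}\omega_{ij}G_i^TU_iV_j^TH_j^T .$$
Every term of the last sum is orthogonal to $X$, and so $\langle X,Z\rangle=\langle X,UV^T\rangle=\|X\|_{(r)}$. The rank of $Z$ is at most $Nr$, and hence $\langle X,Z\rangle\le\|Z\|\,\|X\|_{(Nr)}$. By (\ref{eqomega}), $\|Z\|\le(256/N)\cdot3N/\sqrt D$.
\end{proof}

\subsection{Proof of Thm.~\ref{thup}}

We have $\lceil s\rceil\le2s$ and $\rho s\le n/c$, and so $4\mu\le c_0n$. For both pairs $(r,D)$ this gives $k\ge l\ge c_0n/N\ge4r$. It follows that $Nk\le2c_0m$ and $Nl\le2c_0n$, so that the blocks of step 1 exist. Each pattern records at most $3DNkl\le12c_0^2Dmn/N\le q/2$ entries.

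Apply Lemma~\ref{lekashin} to both multipliers and both patterns. All four conclusions hold with probability at least $1-8e^{-n}$, and this event does not involve $M$. Assume that it occurs, take any $M$, and write $X:=M-\widehat M$. All recorded blocks of $X$ vanish, and $Nr=\mu$ for both patterns. So Lemma~\ref{lekyfan} gives
\begin{equation}\label{eqtwo}
\|X\|_{(\rho)}\le\frac14\|X\|_{(\mu)}\quad\text{and}\quad\|X\|\le\frac1{4\sqrt\rho}\|X\|_{(\mu)} .
\end{equation}

Let $\theta:=\|M-M_\rho\|_{(\mu)}=\sum_{j=\rho+1}^{\rho+\mu}\sigma_j(M)$. Since $M_\rho-X=\widehat M-(M-M_\rho)$ and $\widehat M$ is a minimizer,
$$\|M_\rho-X\|_{(\mu)}\le\|M\|_{(\mu)}+\theta\le\|M_\rho\|_{(\mu)}+2\theta .$$
By Thm.~\ref{thmirsky} and the first bound of (\ref{eqtwo}),
\begin{align*}
\|M_\rho-X\|_{(\mu)}&\ge\sum_{j\le\mu}|\sigma_j(M_\rho)-\sigma_j(X)|\\
&\ge\|M_\rho\|_{(\mu)}+\|X\|_{(\mu)}-2\|X\|_{(\rho)}\ge\|M_\rho\|_{(\mu)}+\tfrac12\|X\|_{(\mu)} .
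\end{align*}
Hence $\|X\|_{(\mu)}\le4\theta$, and the second bound of (\ref{eqtwo}) gives $\|X\|\le\theta/\sqrt\rho$. Finally,
$\|M-\widehat M_\rho\|\le\|X\|+\sigma_{\rho+1}(\widehat M)\le\sigma_{\rho+1}(M)+2\|X\|$. \qed

\bigskip
\noindent{\bf\Large Appendix}
\appendix

\section{Other Schatten norms}\label{sschatten}

Let $\|X\|_p$ denote the $\ell_p$ norm of the singular values of $X$. Replace (\ref{eqfactor}) by the requirement that $\|M-\widetilde M\|_p\le K\|M-M_\rho\|_p$ for all $M$.

\begin{corollary}
Let $2\le p\le\infty$, $\rho=O(1)$, and $c\rho m\le q<mn$. Then the optimal factor $K$ for sketching algorithms of size $q$ is $\Theta(s^{1-1/p})$.
\end{corollary}

\begin{proof}
The proof of Lemma~\ref{lenull} gives $\|X\|_p\le K\|X-X_\rho\|_p$ on $\cN$, and in particular $K\ge1$. The matrix $X=xy^T+E$ of Thm.~\ref{thone} satisfies
$$\|X-X_\rho\|_p\le\|E\|_p\le\|E\|_F^{2/p}\|E\|^{1-2/p}\le105\,s^{1/p-1}$$
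and $\|X\|_p\ge1-\|E\|_p$. Hence $K\ge s^{1-1/p}/210$.

Conversely, H\"older's inequality bounds the sum in Thm.~\ref{thup} by $\mu^{1-1/p}\|M-M_\rho\|_p$. Therefore $\|M_\rho-\widehat M_\rho\|=O(s^{1-1/p})\|M-M_\rho\|_p$. This difference has rank at most $2\rho$, and so its Schatten norm obeys the same bound up to a constant factor. Now apply the triangle inequality.
\end{proof}

For $p=2$ the lower bound is that of \cite{CDD09,BDPPG14}.

\begin{thebibliography}{BDMRSW24}

\bibitem[B05]{B05}
A. Buchholz, Optimal Constants in Khintchine Type Inequalities for Fermions, Rademachers and $q$-Gaussian Operators, {\em Bull. Polish Acad. Sci. Math.}, {\bf 53}, 315--321, 2005.

\bibitem[BDMRSW24]{BDMRSW24}
R. Bhattacharjee, G. Dexter, C. Musco, A. Ray, S. Sachdeva, D. P. Woodruff, Universal Matrix Sparsifiers and Fast Deterministic Algorithms for Linear Algebra, {\em Proc. ITCS}, 2024.

\bibitem[BDPPG14]{BDPPG14}
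A. Bourrier, M. E. Davies, T. Peleg, P. P\'erez, R. Gribonval, Fundamental Performance Limits for Ideal Decoders in High-Dimensional Linear Inverse Problems, {\em IEEE Trans. Inform. Theory}, {\bf 60}, 7928--7946, 2014. Also arXiv:1311.6239.

\bibitem[BJ14]{BJ14}
S. Bhojanapalli, P. Jain, Universal Matrix Completion, {\em Proc. ICML}, 2014.

\bibitem[BSS12]{BSS12}
J. Batson, D. A. Spielman, N. Srivastava, Twice-Ramanujan Sparsifiers, {\em SIAM J. Comput.}, {\bf 41}, 1704--1721, 2012.

\bibitem[CD13]{CD13}
J. Chiu, L. Demanet, Sublinear Randomized Algorithms for Skeleton Decompositions, {\em SIAM J. Matrix Anal. Appl.}, {\bf 34}, 1361--1383, 2013.

\bibitem[CDD09]{CDD09}
A. Cohen, W. Dahmen, R. DeVore, Compressed Sensing and Best $k$-Term Approximation, {\em J. Amer. Math. Soc.}, {\bf 22}, 211--231, 2009.

\bibitem[CP11]{CP11}
E. J. Cand\`es, Y. Plan, Tight Oracle Inequalities for Low-Rank Matrix Recovery from a Minimal Number of Noisy Random Measurements, {\em IEEE Trans. Inform. Theory}, {\bf 57}, 2342--2359, 2011. Also arXiv:1001.0339.

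\bibitem[DS01]{DS01}
K. R. Davidson, S. J. Szarek, Local Operator Theory, Random Matrices and Banach Spaces, in {\em Handbook of the Geometry of Banach Spaces}, Vol.~I, North-Holland, 2001.

\bibitem[FCRP08]{FCRP08}
M. Fazel, E. Cand\`es, B. Recht, P. Parrilo, Compressed Sensing and Robust Recovery of Low Rank Matrices, {\em Proc. 42nd Asilomar Conf. on Signals, Systems and Computers}, 2008.

\bibitem[G04]{G04}
L. Gurvits, Classical Complexity and Quantum Entanglement, {\em J. Comput. System Sci.}, {\bf 69}, 448--484, 2004.

\bibitem[G11]{G11}
D. Gross, Recovering Low-Rank Matrices from Few Coefficients in Any Basis, {\em IEEE Trans. Inform. Theory}, {\bf 57}, 1548--1566, 2011.

\bibitem[GLPSZ]{GLPSZ}
S. Go, Q. Luan, V. Y. Pan, J. Svadlenka, L. Zhao, CUR Low Rank Approximation of a Matrix at Sublinear Cost, arXiv:1906.04112 (first version June 2019; we cite the revised version).

\bibitem[GLPW16]{GLPW16}
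M. Ghashami, E. Liberty, J. M. Phillips, D. P. Woodruff, Frequent Directions: Simple and Deterministic Matrix Sketching, {\em SIAM J. Comput.}, {\bf 45}, 1762--1792, 2016.

\bibitem[H85]{H85}
U. Haagerup, The Grothendieck Inequality for Bilinear Forms on $C^*$-Algebras, {\em Adv. Math.}, {\bf 56}, 93--116, 1985.

\bibitem[HH21]{HH21}
K. Hamm, L. Huang, Perturbations of CUR Decompositions, {\em SIAM J. Matrix Anal. Appl.}, {\bf 42}, 351--375, 2021.

\bibitem[HP93]{HP93}
U. Haagerup, G. Pisier, Bounded Linear Operators between $C^*$-Algebras, {\em Duke Math. J.}, {\bf 71}, 889--925, 1993.

\bibitem[HPV21]{HPV21}
A. Hinrichs, J. Prochno, J. Vyb\'{\i}ral, Gelfand Numbers of Embeddings of Schatten Classes, {\em Math. Ann.}, {\bf 380}, 1563--1593, 2021. Also arXiv:2011.06554.

\bibitem[HSS14]{HSS14}
E. Heiman, G. Schechtman, A. Shraibman, Deterministic Algorithms for Matrix Completion, {\em Random Structures Algorithms}, {\bf 45}, 306--317, 2014.

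\bibitem[KW23]{KW23}
P. Kacham, D. P. Woodruff, Lower Bounds on Adaptive Sensing for Matrix Recovery, arXiv:2311.17281, 2023.

\bibitem[L78]{L78}
D. R. Lewis, Finite Dimensional Subspaces of $L_p$, {\em Studia Math.}, {\bf 63}, 207--212, 1978.

\bibitem[LV10]{LV10}
Yu. Lyubarskii, R. Vershynin, Uncertainty Principles and Vector Quantization, {\em IEEE Trans. Inform. Theory}, {\bf 56}, 3491--3501, 2010.

\bibitem[M60]{M60}
L. Mirsky, Symmetric Gauge Functions and Unitarily Invariant Norms, {\em Quart. J. Math.}, {\bf 11}, 50--59, 1960.

\bibitem[NRV14]{NRV14}
A. Naor, O. Regev, T. Vidick, Efficient Rounding for the Noncommutative Grothendieck Inequality, {\em Theory of Computing}, {\bf 10}, 257--295, 2014. Also arXiv:1210.7656.

\bibitem[OMFH11]{OMFH11}
S. Oymak, K. Mohan, M. Fazel, B. Hassibi, A Simplified Approach to Recovery Conditions for Low Rank Matrices, {\em Proc. IEEE ISIT}, 2011.

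\bibitem[P78]{P78}
G. Pisier, Grothendieck's Theorem for Noncommutative $C^*$-Algebras, with an Appendix on Grothendieck's Constants, {\em J. Funct. Anal.}, {\bf 29}, 397--415, 1978.

\bibitem[TYUC17]{TYUC17}
J. A. Tropp, A. Yurtsever, M. Udell, V. Cevher, Practical Sketching Algorithms for Low-Rank Matrix Approximation, {\em SIAM J. Matrix Anal. Appl.}, {\bf 38}, 1454--1485, 2017.

\end{thebibliography}
\end{document}
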